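# A Threshold for Acceleration of the WYL Method with Estimated Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonmonotone line search of Wei, Yang and Qin for the WYL conjugate gradient method uses a step factor $\tau$ and one of two secant estimates of the Lipschitz constant. We ask how fast the method can be. We take $\tau$ below the sufficient descent constant and consider runs that converge to a minimizer with positive definite Hessian of condition number $\kappa$. Speed is measured by the convergence factor of the residual polynomials on the spectral interval. With the norm estimate, this factor is always at least $1-O(1/\kappa)$. With the curvature estimate, the same is true if and only if $\tau<1/2$. For $\tau>1/2$, specially constructed runs attain $1-\Theta(1/\sqrt\kappa)$; they are not claimed to be stable. For the original parameters and large $\kappa$, we give a function and an open set of starting points on which the curvature estimate beats every run with the norm estimate.

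**Key words** conjugate gradient method, line search, Lipschitz estimate, convergence factor

Let $f:R^n\to R$ be continuously differentiable with gradient $g$, and write $g_k=g(x_k)$, $f_k=f(x_k)$. The WYL method [1] for minimizing $f$ is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1}$$

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\big(1-\cos\angle(g_k,g_{k+1})\big)\ge0. \tag{2}$$

With exact steps on a strictly convex quadratic it is the linear conjugate gradient method. Building on [3–5], Wei, Yang and Qin [2] instead backtrack from

$$\bar\alpha_k=\frac{\tau}{L_k}\frac{\|g_k\|^2}{\|d_k\|^2}. \tag{3}$$

With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, they update $L_k$ by the *norm estimate*

$$L_{k+1}=\max\{L_k,\ \|y_k\|/\|s_k\|\} \tag{4}$$

or by the *curvature estimate*

$$L_{k+1}=\max\{L_k,\ s_k^Ty_k/\|s_k\|^2\}. \tag{5}$$

(The square in (5) is missing from formula (7) of [2], but appears in the proof of Lemma 1.1 there.) They prove global convergence, and their experiments favour (5). Is (5) really faster than (4), and can either estimate give the speed of a conjugate gradient method?

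Earlier work addresses different questions. Global convergence with explicit steplength formulas is studied in [6,7], and running maxima of curvature estimates are used for proximal gradient methods in [8]. For exact steps, Powell [9] shows that a wrong initial direction leads to termination or to merely linear convergence, and Das Gupta et al. [10] give worst-case bounds and slow examples for PRP and FR. For FR with a constant step on quadratics, Wang and Ye [11] obtain the Chebyshev rate multiplied by a quantity that may grow with $k$. For the rule (3) we know of no lower bound on the rate valid for every run, and of no accelerated run.

This paper gives both. Let $\tau<c<1$, where $c$ is the sufficient descent constant. Consider runs converging to a minimizer with positive definite Hessian of condition number $\kappa$, and let $R$ be the convergence factor of their residual polynomials, defined in (15). As $\kappa\to\infty$, the fastest runs behave as follows.

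| Estimate | Step factor | Supremum of $1-R$ |
|---|---|---|
| (4) | $\tau<1$ | $O(1/\kappa)$ |
| (5) | $\tau<1/2$ | $\Theta(1/\kappa)$ |
| (5) | $\tau=1/2$ | at least $(2-o(1))\kappa^{-2/3}$ |
| (5) | $\tau>1/2$ | $\Theta(\kappa^{-1/2})$ |

The fast runs occur on a plane quadratic modified near the starting point. They zigzag between the extreme eigenvectors, as in Akaike's analysis of steepest descent [12], and on this zigzag the WYL formula reproduces Polyak's heavy-ball method [13].

## 1 The nonmonotone line search

Fix $\delta\in(0,\frac12)$, $\rho\in(0,1)$ and $0<\tau<c<1$. The choice in [2] is $c\in(\frac12,1)$ and $\tau=(1-c)/2$. The memory may be any sequence of integers $0\le m(k)\le k$.

**Algorithm 1**

Step 0: Take $x_0$ and $L_0>0$. Put $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Let $\alpha_k$ be the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ for which the point and direction given by (1), (2) satisfy

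$$f_{k+1}\le\max_{0\le i\le m(k)}f_{k-i}+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2. \tag{6}$$

Step 3: Compute $L_{k+1}$, increase $k$ by one and return to Step 1.

Step 2 terminates because $\beta_{k+1}\to0$ as the step tends to zero. As in [2], the versions with (4) and (5) are called N-WYL1 and N-WYL2.

A run is called *regular* if it satisfies the following assumption.

(H) The run is infinite and converges to a stationary point $x^*$. The function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ has extreme eigenvalues $0<\mu<\Lambda$.

Put $\kappa=\Lambda/\mu$ and $\|v\|_A^2=v^TAv$. Under (H), $L_k$ increases to a finite limit $\ell$. We write

$$G_k=\|g_k\|,\qquad u_k=\frac{\|d_k\|}{G_k},\qquad e_k=\frac{\beta_k\|d_{k-1}\|}{G_k}.$$

At iteration $k$ we also write $\gamma=G_{k+1}/G_k$, $p=\cos\angle(g_k,g_{k+1})$ and $q=1-p$. Then

$$e_{k+1}=\gamma qu_k,\qquad \beta_{k+1}=\gamma e_{k+1}/u_k. \tag{7}$$

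**Lemma 1.1** In a regular run of either version, $\|d_k\|_A^2\le(\ell+o(1))\|d_k\|^2$, and for all large $k$

$$\alpha_k=\frac{\tau}{L_ku_k^2},\qquad f_k-f_{k+1}\ge\frac12\alpha_kG_k^2,\qquad \sqrt{1+e_k^2}\le u_k\le1+e_k. \tag{8}$$

**Proof** By (6), $-g_k^Td_k\ge cG_k^2$. Hence $\bar\alpha_k\|d_k\|\le\tau G_k/(cL_0)\to0$, and

$$g(x_k+\alpha d_k)-g_k=\alpha(A+o(1))d_k$$

uniformly for $0<\alpha\le\bar\alpha_k$. Both estimates give $s_k^Ty_k\le\ell\|s_k\|^2$, which proves the first assertion.

Since $\tau<c$, it follows for large $k$ and $0<\alpha\le\bar\alpha_k$ that

$$g(x_k+\alpha d_k)^Td_k\le g_k^Td_k+\frac{\alpha}{\bar\alpha_k}cG_k^2\le\Big(1-\frac{\alpha}{\bar\alpha_k}\Big)g_k^Td_k.$$

By integration, the step $\bar\alpha_k$ lowers $f$ by at least $-\frac12\bar\alpha_kg_k^Td_k$. It also gives $g_{k+1}^Td_k\le0$, so $g_{k+1}^Td_{k+1}\le-G_{k+1}^2$ by (2). Thus $\bar\alpha_k$ is accepted, and the first two relations in (8) hold for large $k$. The last follows by expanding $\|d_k\|^2$ and using $g_k^Td_{k-1}\le0$. ∎

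So the search eventually neither backtracks nor uses its memory. The rate is governed by the following property.

(B) There are constants $U,C\ge1$, $\vartheta\in(0,1)$ and an index $j$ such that $u_k\le U$ and $\prod_{l=i+1}^k\beta_l\le C\vartheta^{k-i}$ for all $k\ge i\ge j$.

**Lemma 1.2** If $\tau<1/2$, every regular run of N-WYL2 satisfies (B) with $U,C,\vartheta$ depending only on $\tau$.

**Proof** Fix $t\in(\tau,\frac12)$ and put $\sigma=1-2t$. All indices below are large.

Since $g_i=-d_i+\beta_id_{i-1}$, Lemma 1.1 gives $\|g_i\|_A\le(\sqrt\ell+o(1))(u_i+e_i)G_i$. By the Cauchy–Schwarz inequality for $A$,

$$|g_i^Ty_k|\le(1+o(1))\alpha_k\|g_i\|_A\|d_k\|_A\le tG_iG_k\frac{u_i+e_i}{u_k},\qquad i=k,k+1.$$

Now $-g_k^Ty_k=G_k^2(1-\gamma p)$ and $g_{k+1}^Ty_k=G_{k+1}G_k(\gamma-p)$. With (8) this gives

$$1-\gamma p\le t\,\frac{u_k+e_k}{u_k},\qquad \gamma-p\le t\,\frac{1+2e_{k+1}}{u_k}. \tag{9}$$

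The first bound is less than $2t<1$, so $p>0$. By (7), the second can be written as

$$\gamma(p+\sigma q)\le p+t/u_k. \tag{10}$$

Multiply (10) by $qu_k/(p+\sigma q)$, and use $p+\sigma q\ge(1+\sigma)pq$ and $p+\sigma q\ge\sigma q$. Then

$$u_{k+1}\le1+e_{k+1}\le1+\frac t\sigma+\frac{u_k}{1+\sigma}.$$

Hence $\limsup u_k\le(1+\sigma)(\sigma+t)/\sigma^2<U:=2/\sigma^2$.

Define $\vartheta$ by $\vartheta^2=\sqrt{1-U^{-2}}$. By (8), $\beta_l\|d_{l-1}\|/\|d_l\|=e_l/u_l\le\vartheta^2$. Therefore

$$\prod_{l=i+1}^k\beta_l\le\vartheta^{2(k-i)}\,\frac{UG_k}{G_i}. \tag{11}$$

It remains to bound the growth of the gradient. Since $f$ is convex near $x^*$,

$$\frac12\sum_{l=i}^k\alpha_lG_l^2\le f_i-f_{k+1}\le G_i\sum_{l=i}^k\alpha_lu_lG_l.$$

Completing the square gives

$$\sum_{l=i}^k\alpha_l(G_l-u_lG_i)^2\le G_i^2\sum_{l=i}^k\frac{\tau}{L_l}.$$

Keep only the term $l=k$ on the left and use $L_k\le2L_l$. This yields $(G_k/u_k-G_i)^2\le2(k-i+1)G_i^2$, so

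$$G_k\le U\big(1+\sqrt{2(k-i+1)}\big)G_i. \tag{12}$$

By (11) and (12), property (B) holds with $C=\sup_{N\ge0}U^2(1+\sqrt{2N+2})\vartheta^N$. ∎

**Lemma 1.3** Put

$$\bar e_1=\frac{\tau^2}{2},\qquad \bar e_2=\frac{2\tau(1+\tau)}{2-3\tau-4\tau^2}. \tag{13}$$

Consider a regular run of N-WYL$i$, with $\tau\le1/4$ if $i=2$. Then $(1+\tau)\bar e_i<1$, and (B) holds with $C=1$, any $U>1+\bar e_i$ and any $\vartheta\in((1+\tau)\bar e_i,1)$.

**Proof** The first assertion is immediate from (13). By (7) and (8), it suffices to prove $\limsup\gamma\le1+\tau$ and $\limsup e_k\le\bar e_i$.

Let $i=1$ and $t>\tau$. For large $k$, (4) and (8) give $\|y_k\|\le tG_k/u_k$, that is,

$$(\gamma-1)^2+2\gamma q\le t^2/u_k^2.$$

Hence $\gamma\le1+t$ and $e_{k+1}\le t^2/2$.

Let $i=2$ and $t\in(\tau,\frac13)$. Then $\sigma>t$, so $(1+t)(p+\sigma q)\ge p+t$, and (10) gives $\gamma\le1+t$. Adding the inequalities (9) gives

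$$(1+\gamma)qu_k\le2t(1+e_k+e_{k+1}).$$

Thus $e_{k+1}\le M(1+e_k+e_{k+1})$, where $M=2t(1+t)/(2+t)<\frac12$. The sequence $e_k$ is bounded by Lemma 1.2, so $\limsup e_k\le M/(1-2M)$.

In both cases let $t\downarrow\tau$. ∎

## 2 Rate of convergence

The coefficients of a run define its residual polynomials by $P_0=S_0=1$ and

$$P_{k+1}(\lambda)=P_k(\lambda)-\alpha_k\lambda S_k(\lambda),\qquad S_{k+1}(\lambda)=P_{k+1}(\lambda)+\beta_{k+1}S_k(\lambda). \tag{14}$$

If $f$ is quadratic, then $g_k=P_k(A)g_0$. As for other polynomial iterations [14], the *convergence factor* is

$$R=\limsup_{k\to\infty}\Big(\max_{\mu\le\lambda\le\Lambda}|P_k(\lambda)|\Big)^{1/k}. \tag{15}$$

We use $R$ because $\|g_k\|$ can decrease quickly by accident, for example when the run stays on an eigenline. Corollary 2.1 gives a setting in which our bounds apply to $\|g_k\|$ itself.

Steepest descent with the best fixed step has $R=(\kappa-1)/(\kappa+1)$. By the extremal property of Chebyshev polynomials [14], every run has

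$$R\ge(\sqrt\kappa-1)/(\sqrt\kappa+1). \tag{16}$$

**Theorem 2.1** Suppose that a regular run satisfies (B). If $\vartheta<z<1$ and

$$\kappa(1-z)(1-\vartheta/z)>2CU^2(1+C\vartheta), \tag{17}$$

then $R\ge z$.

**Proof** Put $h=\tau/\ell$ and $B=C\vartheta$, and let $h'>h$. After increasing $j$, we have $h/U^2\le\alpha_k\le h'$ and $\beta_{k+1}\le B$ for $k\ge j$. Let $(Q_k,V_k)$, $k\ge j$, be the solution of (14) restarted from $Q_j=V_j=1$.

*Small $\lambda$.* Put $\lambda_0=(1-z)(1-\vartheta/z)/(Ch')$ and let $0\le\lambda\le\lambda_0$. If $Q_{i+1}\ge zQ_i>0$ for $j\le i<k$, then

$$V_k=\sum_{i=j}^k\Big(\prod_{l=i+1}^k\beta_l\Big)Q_i\le\frac{CQ_k}{1-\vartheta/z},$$

and so $Q_{k+1}\ge zQ_k$. By induction,

$$Q_k(\lambda)\ge z^{k-j}\qquad(0\le\lambda\le\lambda_0). \tag{18}$$

*Large $\lambda$.* Let $\lambda\ge\lambda_1:=2U^2(1+B)/h$, and put $(\hat Q_k,\hat V_k)=(-1)^{k-j}(Q_k,V_k)$. If $1\le\hat Q_k\le(1+B)\hat V_k$, then

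$$\hat Q_{k+1}=\alpha_k\lambda\hat V_k-\hat Q_k\ge(1+B)\hat V_k\ge\hat Q_k,$$

$$\hat V_{k+1}=\hat Q_{k+1}-\beta_{k+1}\hat V_k\ge\hat Q_{k+1}/(1+B).$$

By induction,

$$|Q_k(\lambda)|\ge1\qquad(\lambda\ge\lambda_1). \tag{19}$$

*Comparison of $P_k$ with $Q_k$.* Let $J_k$ be the positive definite tridiagonal matrix of the quadratic form

$$\sum_{i=0}^{k-1}\frac{(v_i-\sqrt{\beta_{i+1}}\,v_{i+1})^2}{\alpha_i},\qquad v_k=0.$$

Then $P_k(\lambda)=\det(I-\lambda J_k^{-1})$, since both sides have the same initial values and satisfy

$$P_{k+1}=(1-\alpha_k\lambda)P_k+\frac{\alpha_k\beta_k}{\alpha_{k-1}}(P_k-P_{k-1}). \tag{20}$$

The same formula holds for $Q_k$, with the sum starting at $i=j$. The two matrices share the principal submatrix indexed by $j+1,\dots,k-1$, which has order $N=k-j-1$.

Let $\xi_1\le\dots\le\xi_k$ and $\xi'_1\le\dots\le\xi'_{N+1}$ be the zeros of $P_k$ and $Q_k$. Cauchy's interlacing theorem, applied to both matrices, gives

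$$\xi_i\le\xi'_{i+1},\qquad \xi_{i+j+1}\ge\xi'_i\qquad(1\le i\le N).$$

By (18) and (19), all $\xi_i'$ lie in $(\lambda_0,\lambda_1)$. There are two cases.

If $\Lambda>\lambda_1$, then on $\mathcal I=[\max(\mu,\lambda_1),\Lambda]$ we have

$$\prod_{i=1}^N\Big(\frac\lambda{\xi_i}-1\Big)\ge\prod_{i=2}^{N+1}\Big(\frac\lambda{\xi'_i}-1\Big)=\frac{|Q_k(\lambda)|}{\lambda/\xi'_1-1}\ge\frac{\lambda_0}{\Lambda}.$$

If $\Lambda\le\lambda_1$, then (17) gives $Ch\mu<(1-z)(1-\vartheta/z)$. So $\lambda_0>\mu$ when $h'$ is chosen close enough to $h$. On $\mathcal I=[\mu,\min(\lambda_0,\Lambda)]$ we have

$$\prod_{i=1}^N\Big(1-\frac\lambda{\xi_{i+j+1}}\Big)\ge\prod_{i=1}^N\Big(1-\frac\lambda{\xi'_i}\Big)\ge Q_k(\lambda)\ge z^{k-j}.$$

In either case, the remaining factors of $P_k$ form a polynomial $W_k$ of degree $j+1$ with $W_k(0)=1$, and

$$|P_k(\lambda)|\ge\varepsilon_0z^k|W_k(\lambda)|\qquad(\lambda\in \mathcal I) \tag{21}$$

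for some $\varepsilon_0>0$ independent of $k$. All norms on polynomials of degree at most $j+1$ are equivalent, so $\max_{\mathcal I}|W_k|$ is bounded away from zero. Hence $R\ge z$. ∎

Let $R_i(\kappa)$ be the infimum of $R$ over all regular runs of N-WYL$i$ with condition number $\kappa$. The infimum ranges over $n$, $f$, $x_0$, $L_0$ and the memory. The best possible gain over steepest descent is

$$\Gamma_i=\limsup_{\kappa\to\infty}\frac\kappa2\big(1-R_i(\kappa)\big).$$

**Theorem 2.2** Let $0<\tau<c<1$, and put

$$\Phi(e)=(1+e)^2\,\frac{1+(1+\tau)e}{1-(1+\tau)e}.$$

(i) $\Gamma_1\le\Phi(\bar e_1)<\infty$.

(ii) If $\tau<1/2$, then $\Gamma_2$ is bounded by a constant depending only on $\tau$.

(iii) If $\tau\le1/4$, then $\Gamma_2\le\Phi(\bar e_2)$.

**Proof** Let $K>CU^2(1+C\vartheta)/(1-\vartheta)$. Then $z=1-2K/\kappa$ satisfies (17) for all $\kappa$ above a bound depending only on $K,U,C,\vartheta$. Apply Theorem 2.1 with the constants of Lemmas 1.2 and 1.3. ∎

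**Corollary 2.1** Let $f(x)=\frac12\langle x,Ax\rangle$ on a real Hilbert space, where $A$ is self-adjoint with spectrum in $[\mu,\Lambda]\subset(0,\infty)$. Consider starting points for which $\mu$ and $\Lambda$ are accumulation points of the support of the spectral measure $\omega$ of $g_0$. For all such runs, the bounds of Theorem 2.2 hold with $R$ replaced by $\limsup\|g_k\|^{1/k}$.

**Proof** We have $\|g_k\|^2=\int P_k^2\,d\omega>0$, so the run is infinite. If $g_k\not\to0$, there is nothing to prove. Otherwise the preceding proofs apply, since none of them uses the dimension. The interval $\mathcal I$ in (21) contains infinitely many points of the support of $\omega$. Thus $(\int_{\mathcal I}W^2d\omega)^{1/2}$ is a norm on polynomials of degree at most $j+1$, and (21) gives $\liminf\|g_k\|^{1/k}\ge z$. ∎

## 3 Examples

Let $A=\operatorname{diag}(\mu,\Lambda)$ and $F(x)=\frac12x^TAx$ on $R^2$. We consider pairs $0<w<z<1$ satisfying

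$$(1+z)(1+w)=\kappa(1-z)(1-w),\qquad T:=1-\frac{(z-w)(1+w-w/z)}{1-w^2}<\tau. \tag{22}$$

**Lemma 3.1** If (22) holds, there are $x_0$, $L_0$ and a $C^\infty$ function $f$, equal to $F$ outside a small ball about $x_0$, for which N-WYL2 has a regular run with $R\le z$ and $\|g_k\|=z^k$ for $k\ge1$.

**Proof** Put $\alpha=(1-z)(1-w)/\mu=(1+z)(1+w)/\Lambda$, $\beta=zw$ and $\chi=w/(2z)$. For $k\ge0$ define

$$\tilde g_k=z^k\big(\sqrt{1-\chi},\ (-1)^k\sqrt\chi\big),\qquad \tilde d_k=-z^k\Big(\frac{\sqrt{1-\chi}}{1-w},\ \frac{(-1)^k\sqrt\chi}{1+w}\Big).$$

Substitution gives $\tilde g_{k+1}=\tilde g_k+\alpha A\tilde d_k$ and $\tilde d_{k+1}=-\tilde g_{k+1}+\beta\tilde d_k$. Here $\gamma=z$ and $q=2\chi=w/z$, so $\beta$ is the WYL value (2). Moreover,

$$\frac{\alpha\|\tilde d_k\|_A^2}{\|\tilde g_k\|^2}=(1-\chi)\frac{1-z}{1-w}+\chi\frac{1+z}{1+w}=T,$$

$$r:=-\frac{\tilde g_k^T\tilde d_k}{\|\tilde g_k\|^2}=\frac{1+w-w^2/z}{1-w^2}>1.$$

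Let $u=\|\tilde d_0\|$ and $L_0=\tau/(\alpha u^2)$. Along this sequence the trial step (3) equals $\alpha$. Both tests in (6) hold strictly, because $r>1>T$ and $F$ decreases by $\alpha(r-T/2)\|\tilde g_k\|^2$. The quotient in (5) is $TL_0/\tau<L_0$, so the estimate is never raised.

It remains to enter this sequence from $d_0=-g_0$. Put $\hat q=1-\cos\angle(\tilde g_1,-\tilde d_0)$. The vector $-\tilde d_0$ lies strictly between the first axis and $\tilde g_0$, so $0<\hat q<q$. Define

$$\nu=\frac{\hat q}{qu^2},\qquad d_0=-g_0=\nu\tilde d_0,\qquad \alpha_0=\frac\tau{L_0},\qquad x_1=A^{-1}\tilde g_1,\qquad x_0=x_1-\alpha_0d_0.$$

Formula (2) gives $\beta_1=z^2\hat q/(\nu u)^2=\beta/\nu$, and hence $d_1=\tilde d_1$. Since $\tilde g_1^T\tilde d_0=T-r<0$, convexity gives $F(x_0)>F(x_1)$. Also

$$\frac{s_0^Ty_0}{\|s_0\|^2}=\frac1{\alpha_0}\Big(1-(r-T)\frac q{\hat q}\Big)<\frac T{\alpha_0}<L_0.$$

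Take a smooth cutoff $\varphi$ that equals $1$ near $x_0$ and is supported in a closed ball disjoint from $\{F\le F(x_1)\}$. Set

$$f(x)=F(x)+\varphi(x)\big(H+(g_0-Ax_0)^T(x-x_0)\big).$$

Then $\nabla f(x_0)=g_0$, and for large $H$ the first step passes (6) strictly. The run therefore has $g_k=\tilde g_k$ for $k\ge1$.

For $k\ge2$, recurrence (20) has the characteristic polynomial $\zeta^2-(1+\beta-\alpha\lambda)\zeta+zw$. On $[\mu,\Lambda]$ we have $|1+\beta-\alpha\lambda|\le z+w$, so both roots have modulus at most $z$. The $N$th powers of the companion matrices are thus $O(Nz^N)$ uniformly in $\lambda$, and $R\le z$. ∎

**Theorem 3.1** Let $0<\tau<c<1$ and $\kappa\to\infty$.

(i) If $\tau<1/2$, then $1-R_2(\kappa)\ge\big(\frac2{1-2\tau}-o(1)\big)\kappa^{-1}$.

(ii) If $\tau=1/2$, then $1-R_2(\kappa)\ge(2-o(1))\kappa^{-2/3}$.

(iii) If $\tau>1/2$, then $(2\sqrt{2\tau-1}-o(1))\kappa^{-1/2}\le1-R_2(\kappa)\le2\kappa^{-1/2}$.

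In particular, by Theorem 2.2, $\Gamma_2$ is finite if and only if $\tau<1/2$.

**Proof** We apply Lemma 3.1 in each case.

(i) Fix $0<w<\tau/(1-\tau)$ and determine $z$ from the equation in (22). Then

$$z\to1,\qquad T\to\frac w{1+w}<\tau,\qquad \frac\kappa2(1-z)\to\frac{1+w}{1-w}. \tag{23}$$

Now let $w\uparrow\tau/(1-\tau)$.

For the other cases write $w=1-\varepsilon$ and $z=1-\eta\varepsilon$. Then

$$\kappa=\frac{(2-\varepsilon)(2-\eta\varepsilon)}{\eta\varepsilon^2},\qquad T=1-\frac{(1-\eta)(1-w\eta\varepsilon/z)}{2-\varepsilon}.$$

In both families below, $\kappa$ takes all large values as $\varepsilon\downarrow0$.

(ii) Take $\eta=\theta\varepsilon$ with $0<\theta<\frac12$. Then $T=\frac12+\frac12(\theta-\frac12)\varepsilon+O(\varepsilon^2)<\frac12$ for small $\varepsilon$, and $1-z\sim(16\theta)^{1/3}\kappa^{-2/3}$. Let $\theta\uparrow\frac12$.

(iii) Fix $0<\eta<2\tau-1$. Then $T\to(1+\eta)/2<\tau$ and $1-z\sim2\sqrt{\eta/\kappa}$. Let $\eta\uparrow2\tau-1$. The upper bound follows from (16). ∎

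For small $w$, these runs attract their neighbours.

**Theorem 3.2** Fix $0<w\le1/8$ with $w<\tau/(1-\tau)$. For all large $\kappa$, take $z$, $f$ and $L_0$ as in Lemma 3.1. Then there is a nonempty open set of starting points from which N-WYL2 has a regular run with $R\le z$ and $\|g_{k+1}\|/\|g_k\|\to z$.

**Proof** Normalize $\Lambda=1$ and put $h=\tau/L_0$. Up to scaling and reflection of the second axis, write $g_k=(1,b)$ and $-d_k=(D,E)$. An accepted trial step on $F$ is the map

$$\alpha=\frac{h(1+b^2)}{D^2+E^2},\qquad a=1-\alpha\mu D,\qquad b'=\frac{\alpha E-b}a,$$

$$\beta'=a^2\frac{1+b'^2}{1+b^2}\big(1-\cos(\arctan b+\arctan b')\big),$$

$$D'=1+\frac{\beta'D}a,\qquad E'=b'-\frac{\beta'E}a.$$

The run of Lemma 3.1 is the fixed point $b^2=\chi/(1-\chi)$, $D=1/(1-w)$, $E=b/(1+w)$. As $\kappa\to\infty$, the Jacobian there tends to its value for $\mu=0$, $z=1$, which we now compute.

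Let $X,Y,Z,\Theta$ be the differentials of $\log b,\log D,\log E,\log\beta'$. Put $\psi=E^2/(D^2+E^2)$, so that $0<\psi\le w/2$. Differentiation gives

$$X'=(2w-1)X-4(1-\psi)Y+2(1-2\psi)Z,$$

$$\Theta=(1+\tfrac w2)X'+(1-\tfrac{3w}2)X,$$

$$Y'=w(\Theta+Y),\qquad Z'=(1+w)X'-w(\Theta+Z).$$

The characteristic polynomial is $\zeta^3+a_2\zeta^2+a_1\zeta+a_0$, with

$$\begin{aligned}a_2&=-1+2w+3w^2+4\psi(1-w-w^2),\\ a_1&=w\big(8-6w+w^2-\psi(12-8w)\big),\\ a_0&=w^2(1-w).\end{aligned} \tag{24}$$

By Jury's criterion [15], all roots lie in the open unit disc if

$$|a_0+a_2|<1+a_1\qquad\text{and}\qquad|a_1-a_0a_2|<1-a_0^2.$$

For $w\le1/8$ we have $-1<a_2<0$, $0<a_1<0.91$ and $0<a_0<1/64$, so both conditions hold. The fixed point is therefore asymptotically stable for large $\kappa$.

The acceptance and estimate inequalities in Lemma 3.1 are strict, and after the first step they are invariant under scaling. They persist for nearby starting points. The later iterates decrease $F$, so they avoid the support of $\varphi$. Hence $\alpha_k$, $\beta_k$ and $G_{k+1}/G_k$ converge to their values at the fixed point. The companion matrices of (20) then converge uniformly on $[\mu,\Lambda]$ to those of Lemma 3.1, which gives $R\le z$. ∎

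**Corollary 3.1** Let $c\in(\frac12,1)$ and $\tau=(1-c)/2$, as in [2]. Then

$$\Gamma_1<\min\{1/c,\ 9/7\},\qquad 1/c\le\Gamma_2\le\Phi(\bar e_2).$$

For every large $\kappa$ there are $f$, $L_0$ and an open set of starting points on which N-WYL2 has a smaller convergence factor than every regular run of N-WYL1 with the same $\kappa$.

**Proof** The bounds on $\Gamma_2$ follow from Theorems 2.2 and 3.1, because $1-2\tau=c$. Since $\tau<1/4$, we have $(1+\tau)\bar e_1\le\frac58\tau^2<0.04$. Hence

$$\log\Phi(\bar e_1)\le\tau^2+\frac{1.25\,\tau^2}{0.96}<2.4\,\tau^2<\min\{\log(1/c),\ \log(9/7)\}.$$

By (23), the runs of Theorem 3.2 achieve gains arbitrarily close to $\min\{1/c,9/7\}$. ∎

For the value $c=0.618$ used in the experiments of [2], the bounds are

$$\Gamma_1\le1.083,\qquad 1.618\le\Gamma_2\le4.53.$$

**Remark** As $w\to1$, the polynomial with coefficients (24) tends to $\zeta(\zeta+1)(\zeta+3)$. The root $-3$ suggests that the runs in Theorem 3.1(ii) and (iii) are unstable. They show that the bound $1-R=O(1/\kappa)$ fails from $\tau=1/2$ onward, but they do not show that acceleration is typical there.

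## 4 Conclusion

For regular runs with $\tau<c$, the two estimates lead to different best convergence factors. The norm estimate improves on steepest descent by at most a constant, which is below $1.083$ for the parameters tested in [2]. The curvature estimate can gain at least $1/(1-2\tau)$ when $\tau<1/2$. Its gain is bounded exactly in that range, and for $\tau>1/2$ it admits runs of the optimal order $1-\Theta(1/\sqrt\kappa)$.

Three questions remain open: whether $\Gamma_2$ equals $1/(1-2\tau)$, whether the exponent $2/3$ at the threshold is exact, and whether accelerated runs with $\tau<1$ exist on an unmodified quadratic.

## References

[1] Wei Z X, Yao S W, Liu L Y. The convergence properties of some new conjugate gradient methods[J]. Appl Math Comput, 2006, 183: 1341-1350.

[2] Wei Z X, Yang Z M, Qin W D. A new nonmonotone line search method[J]. Guangxi Sciences, 2009, 16(2): 101-104, 108.

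[3] Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method[J]. SIAM J Numer Anal, 1986, 23: 707-716.

[4] Grippo L, Lucidi S. A globally convergent version of the Polak-Ribière conjugate gradient method[J]. Math Program, 1997, 78: 375-391.

[5] Shi Z J, Shen J. Convergence of PRP method with new nonmonotone line search[J]. Appl Math Comput, 2006, 181: 423-431.

[6] Sun J, Zhang J. Global convergence of conjugate gradient methods without line search[J]. Ann Oper Res, 2001, 103: 161-173.

[7] Dai Y H. Convergence of conjugate gradient methods with constant stepsizes[J]. Optim Methods Softw, 2011, 26: 895-909.

[8] Yagishita S, Ito M. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.

[9] Powell M J D. Some convergence properties of the conjugate gradient method[J]. Math Program, 1976, 11: 42-49.

[10] Das Gupta S, Freund R M, Sun X A, Taylor A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

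[11] Wang B, Ye Q. Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum. arXiv:2012.02188, 2020.

[12] Akaike H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method[J]. Ann Inst Statist Math, 1959, 11: 1-16.

[13] Polyak B T. Some methods of speeding up the convergence of iteration methods[J]. USSR Comput Math Math Phys, 1964, 4(5): 1-17.

[14] Varga R S. Matrix Iterative Analysis[M]. 2nd ed. Berlin: Springer, 2000.

[15] Jury E I. Theory and Application of the z-Transform Method[M]. New York: Wiley, 1964.
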